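\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,dsfont,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\one}{\mathds{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Regret, variance and truthfulness in multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A truthful pay-per-click auction has to charge prices that depend on clicks it never observes. The known way to do this with regret $R$ over $T$ rounds gives payments of variance $T^3/R$. At $R=\sqrt{T}$ their standard deviation exceeds the value of all the clicks. Babaioff, Sharma and Slivkins asked for the optimal tradeoff between regret and variance. We determine it, up to logarithmic factors, for any fixed number $n$ of advertisers: (i) the optimal variance is $T^2/R$ for an advertiser's utility, and also for her payment when there is a clear winner, and (ii) it is $T^3/R^2$ for the payment in the worst case. At the optimal regret $\tilde{O}(\sqrt{nT})$ our bounds are also tight in $n$. The upper bounds hold for adversarial clicks, with a mechanism that is exactly truthful and never charges an advertiser more than she bid for her clicks. The main tool is the hybrid regularizer of Bubeck, Cohen and Li, which we use to keep two runs of a bandit strategy close when they receive different amounts of feedback.
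\end{abstract}

\section{Introduction}
We determine how noisy the prices have to be if a low-regret bandit strategy is to be truthful. The setting is the pay-per-click auction of \cite{BSS14,DK09}, a sequential game with $n \geq 2$ agents and $T \geq n$ rounds. Each agent $i$ first submits a bid $b_i \in [0,1]$, and an adversary fixes hidden click probabilities $\mu_t(i) \in [0,1]$. We call $(b,\mu)$ an {\em instance}. The clicks $\rho_t(i) \sim \mathrm{Ber}(\mu_t(i))$ are independent. In round $t$ a randomized mechanism shows an agent $a_t \in [n]$ and observes only $\rho_t(a_t)$. Its {\em regret} is
\begin{equation} \label{eq:regret}
R_T = \max_{i \in [n]} \sum_{t=1}^T b_i \mu_t(i) - \E \sum_{t=1}^T b_{a_t} \mu_t(a_t) ~.
\end{equation}
At the end agent $i$ has received $N_i = \sum_t \rho_t(i) \one\{a_t=i\}$ clicks, and she is charged a payment $P_i$ computed from what the mechanism has seen. If a click is worth $v$ to her then her utility is $v N_i - P_i$. We write $U_i = b_i N_i - P_i$ for the utility of an agent who bids her value.

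The mechanism is {\em truthful} if, for all $\mu$ and all bids of the others, bidding $v$ maximizes the expected utility, and a zero bid pays zero in expectation. Since $\mu$ may be $\{0,1\}$-valued, this is truthfulness for every realization of the clicks (called weak truthfulness in \cite{BSS14} and ex-post truthfulness in \cite{BKS15}). An instance is {\em stationary} if $\mu_t$ does not depend on $t$. Its {\em gap} is then the difference between the two largest values of $b_i \mu(i)$. Without incentives the minimax regret is $\tilde{\Theta}(\sqrt{nT})$ \cite{ACFS02}, while deterministic truthful mechanisms have regret $\Omega(T^{2/3})$ already for two agents \cite{BSS14}.

\medskip
\noindent
\textbf{Variance of the payments, \cite{BSS14,BKS15}.} Babaioff, Kleinberg and Slivkins broke the $T^{2/3}$ barrier with a reduction that applies to any {\em monotone} strategy, meaning that a higher bid never brings fewer clicks in expectation. With a small probability $\epsilon$ an agent's bid is lowered at random, and she then receives a rebate of $b_i N_i / \epsilon$. This adds regret of order $\epsilon T$ and gives both $P_i$ and $U_i$ a variance of order $T^2/\epsilon$, even on instances with a constant gap. Thus regret $R$ comes with variance $T^3/R$, and regret $\sqrt{T}$ with a standard deviation of $T^{5/4}$. Wilkens and Sivan \cite{WS12} proved that no reduction does better for all monotone strategies simultaneously. Whether a mechanism designed for bandits can do better, and what the optimal tradeoff is, is the first open question on randomized mechanisms in \cite{BSS14}. In \cite{BKS15} it is conjectured that the tradeoff of the reduction is optimal for bandits. To our knowledge it remains the best published one for regret below $T^{2/3}$.

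\medskip
We show that the variance can be made polynomially smaller, and we prove matching lower bounds. For example, at regret $\tilde{O}(\sqrt{nT})$ the optimal standard deviation of the utility is $\tilde{\Theta}(n^{1/4} T^{3/4})$. The same holds for the payment on instances with a constant gap.

The construction rests on the {\em soft exploration} of Bubeck, Cohen and Li \cite{BCL18}, who add a log-barrier to the negentropy in order to exploit sparse losses. Their key observation is that the two parts of this hybrid regularizer enter the optimality conditions with the same sign, so that the changes in $\log x(i)$ and in $1/x(i)$ are controlled at once. They use this to compare consecutive iterates of one run. We use it to compare two entire runs, with different bids and different amounts of feedback. For a suitable estimator, the noise that separates the two runs has variance bounded by the {\em product} of these two changes. As a result the counterfactual runs which define the prices can be approximated from very little data.

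\subsection{Main results}
The first theorem treats the case of optimal regret.

\begin{theorem} \label{th:main}
There is a truthful mechanism such that, for every instance and every agent $i$, one has $U_i \geq 0$ almost surely and
$$R_T = O\big(\sqrt{nT} \log^{3/2} T\big) ~, \qquad \Var(U_i) = O\big(\sqrt{n}\, T^{3/2} \log^{9/2} T\big) ~.$$
Its allocation is based on FTRL (Follow The Regularized Leader) with the hybrid regularizer $\Phi(x) = \sum_{j=1}^n x(j) \log x(j) - \frac1n \sum_{j=1}^n \log x(j)$.
\end{theorem}

The regret bound by itself is not new. A monotone strategy for adversarial clicks, which was asked for in \cite{Sli11,BSS14}, was recently obtained in \cite{Mon26} with the better bound $O(\sqrt{nT \log(2n)})$. We build our own strategy because the variance bound requires a stability property that goes beyond monotonicity. The rest of the tradeoff is obtained by running several copies of this mechanism.

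\begin{theorem} \label{th:tradeoff}
For every $R \in [\sqrt{nT}, T]$ there is a truthful mechanism such that, for every instance and every agent $i$, one has $U_i \geq 0$ almost surely and
$$R_T = \tilde{O}(R) ~, \qquad \Var(U_i) = \tilde{O}\left(\frac{n T^2}{R}\right) , \qquad \Var(P_i) = \tilde{O}\left(\frac{n T^3}{R^2}\right) .$$
On stationary instances with gap $\Delta>0$ it also satisfies $\Var(P_i) = \tilde{O}(n T^2 / (\Delta R))$.
\end{theorem}

Our lower bounds assume low regret only on stationary instances, and they do not require $U_i \geq 0$.

\begin{theorem} \label{th:LB}
There is a numerical constant $c>0$ such that the following holds. Let $\sqrt{nT} \leq R \leq T/1000$, and consider a truthful mechanism with regret at most $R$ on every stationary instance.
\begin{itemize}
\item[(i)] Let $Z$ be $U_1$ or $P_1$. Some stationary instance with gap at least $1/2$ has $\Var(Z) \geq c T^2/R$. If $R \leq c\, n^{1/3} (T/\log T)^{2/3}$, then some such instance has
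$$\Var(Z) \geq \E \, \Var(Z \mid \rho) \geq c \, \frac{n T^2}{R} ~.$$
\item[(ii)] For some agent $j$, some stationary instance has $\Var(P_j) \geq c T^3/R^2$, and some instance has $\Var(P_j) \geq c\, n^2 T^4/R^4$.
\end{itemize}
\end{theorem}

Hence all three variance bounds of Theorem \ref{th:tradeoff} are optimal up to logarithmic factors in two cases: for every $R$ when $n$ is fixed, and for every $n$ when $R = \tilde{O}(\sqrt{nT})$. The bound $nT^2/R$, for utilities and for payments under a constant gap, is optimal in all three parameters until $R$ reaches $n^{1/3}T^{2/3}$, where deterministic mechanisms take over. We do not determine the dependence on $n$ in the remaining cases. We also point out that, as in \cite{BKS15}, a realized payment can be negative.

\subsection{Notation}
The symbols $O$ and $\Omega$ hide numerical constants, and $\tilde{O}$ also hides powers of $\log T$. We write $e_1, \hdots, e_n$ for the canonical basis, $\one$ for the all-ones vector, $z_+ = \max(z,0)$, and $\osc(D) = \max_j D(j) - \min_j D(j)$ for $D \in \R^n$. For a real random variable, $\|Z\|_2 = \sqrt{\E Z^2}$. Throughout the paper $\Lambda = 100 \log T$.

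\section{Reminders on mechanisms and bandits} \label{sec:reminders}
We need three classical facts.

\subsection{Truthful mechanisms}
Fix $\mu$, an agent $i$ and the other bids, and let $C_i(u)$ be the value of $\E N_i$ when agent $i$ bids $u$.

\begin{theorem}[\cite{Mye81,AT01}] \label{th:myerson}
A mechanism is truthful if and only if, for all such choices, $C_i$ is nondecreasing and for every $b_i \in [0,1]$,
\begin{equation} \label{eq:myerson}
\E U_i = \int_0^{b_i} C_i(u) \, du ~.
\end{equation}
\end{theorem}

As in \cite{APTT04,BKS15} we will charge $P_i = b_i N_i - Z_i$, where the {\em rebate} $Z_i$ is an unbiased estimator of the integral in \eqref{eq:myerson}. Then $U_i = Z_i$.

\subsection{FTRL and martingales}
Let $\mathcal{X} \subset \R^n$ be convex and compact, let $\tilde{g}_1, \hdots, \tilde{g}_T \in \R^n$, and let $x_t$ maximize $\eta \sum_{s<t} \tilde{g}_s \cdot x - \Phi(x)$ over $\mathcal{X}$. The Be-The-Leader inequality (see e.g.\ \cite[Theorem 7]{BCL18}) states that for all $x \in \mathcal{X}$,
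\begin{equation} \label{eq:BTL}
\sum_{t=1}^T \tilde{g}_t \cdot (x - x_t) \leq \frac{\Phi(x) - \Phi(x_1)}{\eta} + \sum_{t=1}^T \tilde{g}_t \cdot (x_{t+1} - x_t) ~.
\end{equation}
We use Freedman's inequality in a form where the increments only need to be controlled while the martingale is small.

\begin{lemma} \label{lem:freedman}
Let $T \geq 2n$ and $\delta>0$. Let $(M_t)$ be a martingale with at most $n$ coordinates and at most $T$ steps, started at $0$. Let $v_t$ be numbers with $\sum_t v_t \leq \delta^2/\Lambda$. Assume that whenever $\|M_{t-1}\|_\infty \leq \delta/2$, each coordinate of $M_t - M_{t-1}$ has absolute value at most $\delta/\Lambda$ and conditional variance at most $v_t$. Then $\P(\max_t \|M_t\|_\infty > \delta/2) \leq T^{-9}$.
\end{lemma}

\begin{proof}
By \cite{Fre75}, a real martingale started at $0$, with increments bounded by $a$ and total conditional variance at most $v$, ever exceeds $z$ with probability at most $\exp(-z^2/(2v + 2az/3))$. Stop $M$ when its sup norm first exceeds $\delta/2$, and apply this to each coordinate with both signs. The total probability is at most $2n \exp(-3\Lambda/28) \leq T^{-9}$.
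\end{proof}

\section{Truthful mechanisms with small variance}
Sections \ref{sec:obstacles} and \ref{sec:intuition} are informal, and the proofs do not depend on them. Section \ref{sec:coupling} establishes the stability of FTRL. Theorems \ref{th:main} and \ref{th:tradeoff} are proved in Sections \ref{sec:proofmain} and \ref{sec:prooftradeoff}.

\subsection{Basic obstacles} \label{sec:obstacles}
The integral \eqref{eq:myerson} asks what would have happened with a lower bid. The strategy would then have looked more often at the competitors of agent $i$, and the real run has not seen those clicks. The difficulty disappears for a strategy which is {\em starved} in the sense of \cite{BCL18}, so that it learns only from uniformly random plays. But such strategies have regret $\Omega(n^{1/3}T^{2/3})$.

Take $n=2$ and aim for regret $\sqrt{T}$. We can afford to spend the whole game on uniform exploration with probability $T^{-1/2}$. Reweighting this event gives variance $T^{1/2} \cdot T^2$, as in \cite{BKS15}. We could first subtract a rough estimate based on $\sqrt{T}$ uniform samples. Its error is of order $T^{3/4}$, so the variance is still $T^{1/2} \cdot T^{3/2} = T^2$. To go further one needs a whole sequence of estimates, each using twice as many samples as the previous one, with consecutive estimates close to each other. Moreover the last one must be exactly unbiased for the behavior of an adaptive strategy.

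\subsection{Intuition for the mechanism} \label{sec:intuition}
We define a version of the strategy for each {\em level} $k$, which only looks at a $2^{-k}$ fraction of the rounds. Level $0$ is the real strategy, and the coarsest level $K$ is starved. The rebate is a telescoping sum over the levels, whose $k$-th term is evaluated with probability $2^{k-K}$ and then reweighted. This is randomized multilevel Monte Carlo \cite{Gil08,McL11,RG15}. To keep the rebate nonnegative we arrange for the approximations to increase towards their target, as in Bernoulli factories \cite{NP05}.

The main issue is to keep two levels close along the whole trajectory. Suppose that their cumulative estimates differ by $\delta$, and that they sample some arm at rates $1/m$ and $1/m'$. With an importance weight that is continuous in the rate, the new noise between them has variance of order $|m-m'| \cdot |\log(m/m')|$. Under the negentropy, with learning rate $\eta$ and forced exploration at rate $\gamma$, this can be as large as $\eta^2\delta^2/\gamma$. For the accumulated noise to stay below $\delta$ one needs $\eta^2 T \leq \gamma$, which leads back to $T^{2/3}$ regret. With the hybrid regularizer the negentropy bounds the second factor by $O(\eta \delta)$, and the log-barrier bounds the first by $O(n \eta \delta)$, however small the rates are. The condition becomes $n \eta^2 T \lesssim 1$, which the usual learning rate satisfies.

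\subsection{Coupled runs of FTRL} \label{sec:coupling}
If $T < 4n\Lambda$ then Theorem \ref{th:main} holds for the mechanism that always shows agent $1$ for free. We therefore assume $T \geq 4n\Lambda$. Let $K$ be the largest integer with $2^K \leq \sqrt{T/(n\Lambda)}$, so that $1 \leq K \leq \log T$. Set
$$\gamma = \frac{1}{2^K n} ~, \qquad \eta = \frac{1}{100 \sqrt{nT\Lambda}} ~, \qquad \delta_k = \frac{2^{k/2}}{2\eta} ~.$$
We record that
\begin{equation} \label{eq:params}
n\eta \leq \frac{1}{200 \Lambda} ~, \qquad 2^k n = \frac{\delta_k^2}{2500\, T \Lambda} ~, \qquad \frac{1}{\gamma} \leq \sqrt{\frac{nT}{\Lambda}} \leq \min\left(\frac{\delta_k}{50\Lambda}, \frac{T}{2\Lambda}\right) .
\end{equation}
Let $\mathcal{X}$ be the set of probability vectors with all entries at least $\gamma$. For $G \in \R^n$ let $X(G)$ be the maximizer of $\eta G \cdot x - \Phi(x)$ over $\mathcal{X}$, with $\Phi$ as in Theorem \ref{th:main}. The next lemma is the same-sign argument of \cite[Lemma 1]{BCL18}, applied to an arbitrary perturbation.

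\begin{lemma} \label{lem:hybrid}
Let $G, D \in \R^n$, $x = X(G)$ and $x' = X(G+D)$. For every $j$,
$$\left|\log \frac{x'(j)}{x(j)}\right| + \frac1n \left|\frac{1}{x'(j)} - \frac{1}{x(j)}\right| \leq \eta \, \osc(D) ~.$$
Furthermore, if $D(i) = \max_j D(j)$ then $x'(i) \geq x(i)$.
\end{lemma}

\begin{proof}
Let $\psi(z) = \log z - 1/(nz)$. The left hand side equals $|\psi(x'(j)) - \psi(x(j))|$. If $x \neq x'$ then some coordinate increases and some coordinate decreases. Take any $j,l$ with $x'(j) > x(j)$ and $x'(l) < x(l)$. Then $x(l) > \gamma$ and $x'(j) > \gamma$, so mass can be moved from $l$ to $j$ in $x$, and from $j$ to $l$ in $x'$. By optimality,
\begin{align*}
\eta G(j) - \psi(x(j)) & \leq \eta G(l) - \psi(x(l)) ~, \\
\eta (G+D)(l) - \psi(x'(l)) & \leq \eta (G+D)(j) - \psi(x'(j)) ~.
\end{align*}
Adding these gives
$$[\psi(x'(j)) - \psi(x(j))] + [\psi(x(l)) - \psi(x'(l))] \leq \eta (D(j) - D(l)) ~.$$
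Both brackets are positive, so each is at most $\eta \, \osc(D)$. Also $D(l) < D(j)$, so a coordinate that decreases cannot maximize $D$.
\end{proof}

We now define the estimator. In round $t$ draw independently $I_t$ uniform in $[n]$, $V_t$ uniform in $[0,1/n]$, and $Y_t$ uniform in $[0,1]$. For $m \geq n$ the importance weight of arm $j$ is
$$w_t(j,m) = 2m (1 - m V_t)_+ \, \one\{I_t = j\} ~.$$
It vanishes unless $I_t=j$ and $V_t < 1/m$, an event of probability $1/m$.

\begin{lemma} \label{lem:weights}
Let $w = w_t(j,m)$ and $w' = w_t(j,m')$. Then $0 \leq w \leq 2m$, $\E w = 1$, $\E w^2 = 4m/3$, and
$$|w-w'| \leq 2 |m-m'| ~, \qquad \E (w-w')^2 \leq \frac43 \, |m-m'| \cdot \left|\log \frac{m}{m'}\right| ~.$$
\end{lemma}

\begin{proof}
One has $\E[\one\{I_t=j\} f(V_t)] = \int_0^{1/n} f(v) dv$, which gives the two moments. The map $r \mapsto 2r(1-rv)_+$ has derivative $f_r(v) = 2(1-2rv)\one\{rv<1\}$, with $|f_r| \leq 2$ and $\int f_r(v)^2 dv = 4/(3r)$. The first fact bounds $|w-w'|$. For $m \leq m'$, the second fact and Cauchy--Schwarz give $\E(w-w')^2 \leq (m'-m) \int_m^{m'} \frac{4}{3r} dr$.
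\end{proof}

At level $k \in \{0, \hdots, K\}$ and state $G \in \R^n$ we use the weight $w_t^k(j,G) = w_t(j, m^k(j,G))$, where
$$m^k(j,G) = 2^k n + \frac{2}{X(G)(j)} \leq \frac{3}{\gamma} ~.$$
Thus each weight is at most $6/\gamma$ and has second moment at most $4/\gamma$. Suppose that $\osc(G'-G) \leq 3\delta$ for some $\delta>0$. By Lemma \ref{lem:hybrid}, the numbers $m^k(j,G)$ and $m^k(j,G')$ differ by at most $6 n \eta \delta$, and their logarithms differ by at most $3\eta\delta$. Lemma \ref{lem:weights} and \eqref{eq:params} then give the key estimate
\begin{equation} \label{eq:key}
|w_t^k(j,G') - w_t^k(j,G)| \leq \frac{\delta}{10\Lambda} ~, \qquad \E \big(w_t^k(j,G') - w_t^k(j,G)\big)^2 \leq 24 n \eta^2 \delta^2 \leq \frac{\delta^2}{100\, T \Lambda} ~.
\end{equation}

Fix an agent $i$ and the other bids, and let $S_t = \sum_{s \leq t} \mu_s(i)$. The {\em gains} are $g_t(j) = \rho_t(j) \one\{Y_t < b_j\}$, and $g_t^u$ denotes the gain vector when $b_i$ is replaced by $u$. The {\em free run} at level $k \leq K$ with bid $u$ is defined by $G_0^{k,u}=0$ and
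\begin{equation} \label{eq:update}
G_t^{k,u}(j) = G_{t-1}^{k,u}(j) + g_t^u(j) \, w_t^k\big(j, G_{t-1}^{k,u}\big) ~.
\end{equation}
All runs use the same variables $(\rho_t, I_t, V_t, Y_t)$. For the analysis we add a deterministic level, $G_t^{K+1,u} = \sum_{s \leq t} \E g_s^u$.

\begin{lemma} \label{lem:coupling}
Let $k \leq K$, $t \leq T$ and $0 \leq u \leq u' \leq 1$ with $(u'-u) S_t \leq 2\delta_k$. With probability at least $1 - T^{-9}$, for all $s \leq t$,
$$\big\|G_s^{k+1,u'} - G_s^{k,u} - (u'-u) S_s \, e_i \big\|_\infty \leq \delta_k/2 ~.$$
\end{lemma}

\begin{proof}
Write $\delta = \delta_k$. The vector $M_s$ inside the norm is a martingale, because the weights have mean one and are conditionally independent of the gains. We check the assumptions of Lemma \ref{lem:freedman}.

If $k=K$ then the increments are bounded by $6/\gamma$ and have variance at most $4/\gamma = 4 \cdot 2^K n$. This suffices by \eqref{eq:params}.

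Now let $k<K$ and assume $\|M_{s-1}\|_\infty \leq \delta/2$. The states $G = G_{s-1}^{k,u}$ and $G' = G_{s-1}^{k+1,u'}$ then satisfy $\osc(G'-G) \leq 3\delta$. With $g = g_s^u(j)$ and $g' = g_s^{u'}(j)$, the $j$-th coordinate of $M_s - M_{s-1}$ is the sum of
$$g \big(w_s^k(j,G') - w_s^k(j,G)\big), \quad g \big(w_s^{k+1}(j,G') - w_s^k(j,G')\big), \quad (g'-g) w_s^{k+1}(j,G') - \E(g'-g) ~.$$
The first term is controlled by \eqref{eq:key}. In the second, $m$ grows by $2^k n$ and at most doubles. By Lemma \ref{lem:weights} this term is bounded by $2^{k+1} n \leq 1/\gamma$ and has second moment at most $2^k n$. The third term is zero unless $j=i$, in which case $g'-g$ is Bernoulli with mean $(u'-u)\mu_s(i)$. It is bounded by $6/\gamma$ and has variance at most $4 (u'-u) \mu_s(i)/\gamma$.

By \eqref{eq:params} the increment is therefore at most $\delta/(10\Lambda) + 7/\gamma \leq \delta/\Lambda$ in absolute value. The variance bounds add up over $s \leq t$ to at most
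$$3 \left(\frac{\delta^2}{100\Lambda} + \frac{\delta^2}{2500 \Lambda} + \frac{8\delta}{\gamma}\right) \leq \frac{\delta^2}{\Lambda} ~.$$
\end{proof}

To obtain $U_i \geq 0$ we need consecutive levels to be close with probability one. We therefore define {\em clipped runs} $H^{k,u}$. For $k \in \{K, K+1\}$ set $H^{k,u} = G^{k,u}$. For $k = K-1, \hdots, 0$, start from $H_0^{k,u}=0$. To get $H_t^{k,u}$, apply the update \eqref{eq:update} to the state $H_{t-1}^{k,u}$, and then project each coordinate so that
\begin{equation} \label{eq:clip}
\|H_t^{k,u} - H_t^{k+1,u}\|_\infty \leq \delta_k/2 ~.
\end{equation}
By Lemma \ref{lem:coupling} with $u'=u$ and a union bound over $k$, the projections are rarely active. For every instance and every $u$,
\begin{equation} \label{eq:noclip}
\P\big(H_t^{k,u} = G_t^{k,u} \text{ for all } k,t\big) \geq 1 - T^{-8} ~.
\end{equation}
The log-barrier also ensures that a coarse level never asks for a click that a finer level ignores. Indeed \eqref{eq:clip} and Lemma \ref{lem:hybrid} give, for $k<K$,
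\begin{equation} \label{eq:nested}
m^{k+1}\big(j,H_t^{k+1,u}\big) - m^k\big(j,H_t^{k,u}\big) \geq 2^k n - 2n\eta\delta_k = (2^k - 2^{k/2})\, n \geq 0 ~.
\end{equation}

\subsection{Proof of Theorem \ref{th:main}} \label{sec:proofmain}
We add to FTRL a small linear term, whose role is to absorb the failure probabilities in the proof of monotonicity:
$$\Pi(G) = X(G) + \frac{1}{T^3} \Big(G - \frac{G \cdot \one}{n} \one\Big) ~.$$
For $G \in [-T^2,T^2]^n$ the added term has entries at most $2/T \leq \gamma/2$ in absolute value, so $\Pi(G)$ is a probability vector and $\Pi(G) \geq X(G)/2$. All runs, free or clipped, have coordinates in $[0, 6T/\gamma] \subset [0,T^2]$. By Lemma \ref{lem:hybrid},
\begin{equation} \label{eq:order}
\|D - \delta e_i\|_\infty \leq \delta/2 \quad \Rightarrow \quad X(G+D)(i) \geq X(G)(i) \ \text{ and } \ \Pi(G+D)(i) \geq \Pi(G)(i) ~.
\end{equation}
We drop the index $u$ for runs with the submitted bids.

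\medskip
\noindent
\textbf{Step 1:} We define the allocation. Before the game, draw an independent $\kappa \in \{0, \hdots, K\}$ with $\P(\kappa \leq k) = 2^{k-K}$. In round $t$ let $p_t = \Pi(H_{t-1}^0)$ and
$$f_t(j) = \max\left(\frac{1}{m^0(j,H_{t-1}^0)}, \frac{2^{-\kappa}}{n}\right), \qquad r_t(j) = (1-2^{-\kappa})\, p_t(j) + \frac{2^{-\kappa}}{n} ~.$$
Since $1/m^0(j,H_{t-1}^0) \leq \min(1/n, p_t(j))$, we have $f_t(j) \leq \min(1/n, r_t(j))$. If $V_t < f_t(I_t)$ the mechanism shows $I_t$. Otherwise it shows an agent drawn with probability proportional to $r_t - f_t$. Given the past, $a_t$ thus has law $r_t$.

This is a legitimate bandit strategy. By \eqref{eq:nested}, the clipped runs with the submitted bids use a click in round $t$ only if $V_t < f_t(I_t)$. That click is $\rho_t(I_t)$, which is then observed. In addition, for $\kappa \leq k \leq K$ and {\em any} bid $u$, the run $H^{k,u}$ only uses $\rho_t(I_t)$ in rounds with $V_t < 2^{-k}/n$. The mechanism can therefore compute these runs too.

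The runs do not depend on $\kappa$. With $\alpha = \E \, 2^{-\kappa} \leq (K+1) n \gamma$ we get
\begin{equation} \label{eq:clicks}
C_i(u) = \sum_{t=1}^T \mu_t(i) \left( (1-\alpha) \, \E \, \Pi\big(H_{t-1}^{0,u}\big)(i) + \frac{\alpha}{n} \right) .
\end{equation}

\medskip
\noindent
\textbf{Step 2:} We bound the regret. Apply \eqref{eq:BTL} to $\tilde{g}_t = G_t^0 - G_{t-1}^0$, an unbiased estimator of $(b_j \mu_t(j))_{j \in [n]}$, so that $x_t = X(G_{t-1}^0)$. The point $x_1$ is uniform, so $\Phi(x_1)=0$, while $\Phi \leq \log(1/\gamma) \leq \log T$ on $\mathcal{X}$. The vector $\tilde{g}_t$ has at most one nonzero coordinate $j$, and $0 \leq \eta \tilde{g}_t(j) \leq 6\eta/\gamma \leq 1$. Lemma \ref{lem:hybrid} then gives $x_{t+1}(j) - x_t(j) \leq 2\eta \, x_t(j) \tilde{g}_t(j)$, and hence
$$\E \, \tilde{g}_t \cdot (x_{t+1} - x_t) \leq 2\eta \, \E \sum_{j=1}^n x_t(j) \cdot \frac43 \left(n + \frac{2}{x_t(j)}\right) = 8 \eta n ~.$$
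Restricting the comparator to $\mathcal{X}$ costs at most $n\gamma T$, and so does replacing $X$ by $\Pi$. Clipping costs at most $1$ by \eqref{eq:noclip}, and mixing with the uniform distribution costs at most $\alpha T$. Since $n\gamma T \leq 2\sqrt{nT\Lambda}$,
$$R_T \leq \frac{\log T}{\eta} + 8\eta n T + (K+3) n \gamma T + 1 = O\big(\sqrt{nT} \log^{3/2} T\big) ~.$$

\medskip
\noindent
\textbf{Step 3:} We show that $C_i$ is nondecreasing. Let $\nu_s(j) = b_j \mu_s(j)$. The runs are functions of the triples $(I_s, V_s, g_s(I_s))$. These are independent, and the law of the $s$-th triple is affine in $\nu_s$. So $\E \, p_t(i)$ is a function of $\nu$ which is affine in each entry. By \eqref{eq:clicks} it is enough to show that, for $s<t$, this function is larger at $\nu_s(i)=1$ than at $\nu_s(i)=0$.

Let $G'$ and $G$ be the free runs at level $0$ in these two cases, driven by the same randomness except that $g_s(i)$ is $1$ in the first and $0$ in the second. Then $G'_s - G_s = \delta e_i$ for some random $\delta \geq 0$. Condition on the first $s$ rounds. If $\delta=0$ the two runs coincide. Otherwise $M_r = G'_r - G_r - \delta e_i$, for $r \geq s$, is a martingale which satisfies the assumptions of Lemma \ref{lem:freedman} by \eqref{eq:key}. So by \eqref{eq:order} we have $X(G'_{t-1})(i) \geq X(G_{t-1})(i)$ with probability at least $1-T^{-9}$.

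Unbiasedness gives $\E (G'_{t-1} - G_{t-1}) = e_i$, so the linear term in $\Pi$ contributes exactly $T^{-3}(1-1/n)$. Every array $\nu$ arises from an instance with all bids equal to $1$, so \eqref{eq:noclip} lets us pass to the clipped runs in both cases. The difference between the two values of $\E \, p_t(i)$ is therefore at least
$$T^{-3}(1 - 1/n) - T^{-9} - 2T^{-8} > 0 ~.$$

\medskip
\noindent
\textbf{Step 4:} We define the rebate. Let $d_k = \sum_{l<k} \delta_l$, and note that $d_{K+1} \leq 4 \delta_K \leq 200 T \leq T^2$. For $0 \leq k \leq K+1$ set
$$y_t^k(u) = (1-\alpha) \, \Pi\big(H_{t-1}^{k,u} - d_k e_i\big)(i) + \frac{\alpha}{n} \in [0,1] ~, \qquad \phi_t^k = \int_0^{b_i} y_t^k(u) \, du ~.$$
The integral is a finite sum for $k \leq K$, since the integrand only changes at $u \in \{Y_1, \hdots, Y_T\}$. By \eqref{eq:clip} and \eqref{eq:order} we always have $\phi_t^0 \geq \phi_t^1 \geq \hdots \geq \phi_t^K \geq 0$. Let
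$$\hat{\rho}_t^k = 2^k n \, \rho_t(i) \, \one\{I_t = i, \ V_t < 2^{-k}/n\} ~,$$
which is independent of the past, has mean $\mu_t(i)$, and has variance at most $2^k n$. Define
$$F_K = \sum_{t=1}^T \hat{\rho}_t^K \phi_t^K ~, \qquad F_k = \sum_{t=1}^T \hat{\rho}_t^k \big(\phi_t^k - \phi_t^{k+1}\big) \ \ (k<K) ~, \qquad Z_i = \sum_{k=\kappa}^K 2^{K-k} F_k ~.$$
The mechanism can compute $Z_i$ by Step 1, and it charges $P_i = b_i N_i - Z_i$. Thus $U_i = Z_i \geq 0$. Since $\kappa$ is independent of the $F_k$'s, \eqref{eq:clicks} gives
$$\E Z_i = \sum_{k=0}^K \E F_k = \sum_{t=1}^T \mu_t(i) \, \E \phi_t^0 = \int_0^{b_i} C_i(u) \, du ~.$$
Together with Step 3 and Theorem \ref{th:myerson}, this shows that the mechanism is truthful.

\medskip
\noindent
\textbf{Step 5:} We bound the variance. Fix $k \leq K$ and let $h_t = \min(1, 2\delta_k/S_{t-1})$, with $h_t=1$ if $S_{t-1}=0$. We claim that for each $t$ and $u$, with probability at least $1-T^{-7}$,
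\begin{equation} \label{eq:sandwich}
y_t^{k+1}(u) \leq y_t^k(u) ~, \qquad \text{and if } u + h_t < 1, \quad y_t^k(u) \leq y_t^{k+1}(u+h_t) ~.
\end{equation}
By \eqref{eq:noclip} we may use the free runs for both bids, at a cost of $2T^{-8}$ in probability. Apply Lemma \ref{lem:coupling} at time $t-1$, once with $u'=u$ and once with $u' = u+h_t$. In the second case $(u'-u)S_{t-1} = 2\delta_k$. Since $d_{k+1}-d_k=\delta_k$, in each inequality of \eqref{eq:sandwich} the argument of $\Pi$ on the right minus the one on the left is within $\delta_k/2$ of $\delta_k e_i$. The claim follows from \eqref{eq:order}.

Let $\xi_t \in [0,1]$ be the Lebesgue measure of the set of $u$ for which \eqref{eq:sandwich} fails, so that $\E \xi_t^2 \leq T^{-7}$. Integrating \eqref{eq:sandwich}, and bounding $y_t^k(u)$ by $1$ for $u \geq b_i - h_t$, we obtain
$$|\phi_t^k - \phi_t^{k+1}| \leq h_t + \xi_t ~.$$
Next, $\sum_t \mu_t(i) h_t = O(\delta_k \log T)$. Indeed the rounds with $S_{t-1} \leq 2\delta_k$ contribute at most $2\delta_k+1$ in total. Any later round has $S_t \leq 2S_{t-1}$ and contributes at most $4 \delta_k \mu_t(i)/S_t \leq 4\delta_k \log(S_t/S_{t-1})$. Finally, replacing $\hat{\rho}_t^k$ by $\mu_t(i)$ in $F_k$ removes a martingale of variance at most $2^k n T \leq \delta_k^2$. With the deterministic number $z = \sum_t \mu_t(i) \phi_t^{K+1}$, we have shown that
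$$\|F_k\|_2 = O(\delta_k \log T) \ \ (k<K) ~, \qquad \|F_K - z\|_2 = O(\delta_K \log T) ~.$$
Since $\P(\kappa \leq k) = 2^{k-K}$ and $2^{(K-k)/2}\delta_k = \delta_K$,
$$\|Z_i - z\|_2 \leq \|F_K - z\|_2 + \sum_{k<K} 2^{(K-k)/2} \|F_k\|_2 = O(\delta_K \log^2 T) ~.$$
By \eqref{eq:params}, $\delta_K^2 = 2500\, T \Lambda/\gamma \leq 2500 \sqrt{n \Lambda} \, T^{3/2}$. This proves Theorem \ref{th:main}.

\subsection{Proof of Theorem \ref{th:tradeoff}} \label{sec:prooftradeoff}
Let $J = \lfloor R^2/(nT) \rfloor$ and $T' = \lfloor T/J \rfloor$, so that $1 \leq J \leq R$ and $T' \geq n$. Cut the first $JT'$ rounds into $T'$ blocks of length $J$. Run $J$ copies of the mechanism of Theorem \ref{th:main} with horizon $T'$ and independent internal randomness. In each block, assign the rounds to the copies by a fresh uniformly random permutation. The payments of the copies are added. The leftover rounds go to agent $1$ for free. They add at most $J$ to the regret and to the variances, and we ignore them.

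Each copy observes one click per block, at a uniformly random position. Its transcript therefore has the same law as on the instance given by the block averages of $\mu$. It follows that the combined mechanism is truthful, that $U_i \geq 0$, and that the regret is $\tilde{O}(J \sqrt{nT'}) = \tilde{O}(R)$.

The copies are not independent, but they are only weakly correlated. Let $Z^1, \hdots, Z^J$ be the values of the same statistic on the $J$ copies. We claim that
\begin{equation} \label{eq:copies}
\Var(Z^1 + \hdots + Z^J) \leq 2J \, \Var(Z^1) ~.
\end{equation}
This is a case of the tensorization of maximal correlation \cite{Wit75}, and we include the argument. Assume $J \geq 2$ and let $\pi^l \in [J]^{T'}$ list the positions of copy $l$. Given the permutations the copies are independent, and $Z^l$ has conditional mean $f(\pi^l)$ for a function $f$ that does not depend on $l$. So $\mathrm{Cov}(Z^1,Z^2) = \mathrm{Cov}(f(\pi^1), f(\pi^2))$. The transition matrix from $\pi^1$ to $\pi^2$ is the $T'$-th tensor power of $(\one\one^\top - \mathrm{Id})/(J-1)$. On centered functions its eigenvalues are positive integer powers of $-1/(J-1)$. Hence $\mathrm{Cov}(Z^1,Z^2) \leq \Var(Z^1)/(J-1)$, which gives \eqref{eq:copies}.

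By \eqref{eq:copies} and $J \geq R^2/(2nT)$,
$$\Var(U_i) = \tilde{O}\big(J \sqrt{n}\, T'^{3/2}\big) = \tilde{O}\left(\frac{nT^2}{R}\right), \qquad \Var(N_i) = O\big(J T'^2\big) = O\left(\frac{nT^3}{R^2}\right) .$$
Since $P_i = b_i N_i - U_i$ and $R \leq T$, the worst-case bound on $\Var(P_i)$ follows.

Now take a stationary instance with gap $\Delta$, and consider one copy. The number $L$ of rounds in which it does not show the best agent satisfies $\E L^2 \leq T' \, \E L = \tilde{O}(\sqrt{n}\, T'^{3/2}/\Delta)$. The number $A$ of rounds in which it shows agent $i$ is within $L$ of a constant, namely $0$ or $T'$. The clicks of agent $i$ differ from $\mu(i) A$ by a martingale of variance at most $T'$. So these clicks have variance $\tilde{O}(\sqrt{n}\, T'^{3/2}/\Delta)$, and \eqref{eq:copies} yields $\Var(N_i) = \tilde{O}(nT^2/(\Delta R))$. This proves the last claim.

\section{Lower bounds on the variance}
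The first part of Theorem \ref{th:LB} holds because the winner's price must estimate the click rate of a competitor who is rarely shown. This idea appears in \cite{DK09} for the revenue of deterministic mechanisms, and the resulting curve has the same shape as the tradeoff between regret and estimation error in \cite{SW23}. The second part holds because a price must move by $\Omega(T)$ across a near tie. Its stationary case is the analogue for payments of a bound of \cite{CL26} on the number of pulls.

We say that two instances are {\em neighbors} if the following holds for some agent $j$, some set $\mathcal{T}$ of rounds and some $\epsilon>0$. The instances differ only in the probabilities $\mu_t(j)$ for $t \in \mathcal{T}$. These probabilities lie in $[1/4,3/4]$ and differ by at most $\epsilon$. Under one of the two instances, the expected number of rounds in $\mathcal{T}$ where $j$ is shown is at most $1/(12\epsilon^2)$.

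\begin{lemma} \label{lem:twopoint}
Let $\E$ and $\E'$ refer to two neighbors, and let $Z$ be a function of the mechanism's observations and internal randomness. For all $z,z' \in \R$,
$$|z-z'| \leq 2\, \E|Z-z| + 2\, \E'|Z-z'| ~.$$
In particular, if the mean of $Z$ changes by at least $D$ along a chain of $L$ steps between neighbors, then some instance in the chain has $\Var(Z) \geq (D/(4L))^2$.
\end{lemma}

\begin{proof}
The relative entropy between two such Bernoulli laws is at most $16\epsilon^2/3$. By the chain rule, the relative entropy between the two transcripts (in one of the two directions) is at most $4/9$. By Pinsker's inequality the transcripts can be coupled to agree with probability at least $1/2$. On that event $|z-z'| \leq |Z-z| + |Z-z'|$, and we take expectations. For the last claim let $z$ and $z'$ be the two means, and sum along the chain.
\end{proof}

\subsection{Proof of Theorem \ref{th:LB}, part (i)}
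Consider stationary instances with all bids equal to $1$, $\mu(1)=1$, and $\mu(j) \in [1/4,1/2]$ for $j \neq 1$. The gap is at least $1/2$, so the agents other than $1$ are shown at most $2R$ times in total, in expectation. Let $\lambda = \max_{j \neq 1} \mu(j)$. Set $z(\lambda) = (1-\lambda)T$ if $Z=U_1$, and $z(\lambda) = \lambda T$ if $Z=P_1$. We first show that
\begin{equation} \label{eq:secondprice}
\E \, \big| \E[Z \mid \rho] - z(\lambda) \big| \leq B ~, \qquad \text{where } B = 4R \log(eT/R) ~.
\end{equation}
Let $C_1(u;\rho) \in [0,T]$ be the expected number of clicks of agent $1$ when she bids $u$ and the click table is $\rho$. She is always clicked, so this is also her expected number of impressions. Applying \eqref{eq:myerson} to the table $\rho$ gives
$$\big|\E[U_1 \mid \rho] - (1-\lambda)T\big| \leq \int_0^\lambda C_1(u;\rho) \, du + \int_\lambda^1 \big(T - C_1(u;\rho)\big) \, du ~.$$
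With bid $u$, each round counted by the integrand costs at least $|u-\lambda|$ in regret. So the expectation of the right hand side is at most $\int_0^1 \min(T, R/|u-\lambda|) \, du \leq B/2$. This proves \eqref{eq:secondprice} for $U_1$. It follows for $P_1 = N_1 - U_1$ because $\E(T - N_1) \leq 2R \leq B/2$.

Start with $\mu(j)=1/4$ for all $j \neq 1$. Raise $\mu(2)$ to $1/2$ in $O(\sqrt{R})$ steps of size at most $1/\sqrt{24R}$. Consecutive instances are neighbors. By \eqref{eq:secondprice} and $R \leq T/1000$, the mean of $Z$ changes by at least $T/4 - 2B \geq T/8$. Lemma \ref{lem:twopoint} gives an instance with $\Var(Z) = \Omega(T^2/R)$.

For the second claim, start from the same instance. Some agent $j \neq 1$ is shown at most $4R/n$ times in expectation. Raising $\mu(j)$ by $\epsilon = \sqrt{n/(48R)} \leq 1/4$ thus gives a neighbor. Let $\sigma^2$ be the larger of the two values of $\E \, \Var(Z \mid \rho)$. By \eqref{eq:secondprice}, both instances satisfy $\E|Z - z(\lambda)| \leq \sigma + B$. Lemma \ref{lem:twopoint} then gives $\epsilon T \leq 4\sigma + 4B$. If $R \leq c\, n^{1/3}(T/\log T)^{2/3}$ with $c$ small enough, then $4B \leq \epsilon T/2$. Hence $\sigma^2 \geq \epsilon^2 T^2/64 = \Omega(nT^2/R)$.

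\subsection{Proof of Theorem \ref{th:LB}, part (ii)}
Let all bids equal $1$, and let $\epsilon = 16R/T \leq 1/50$. In the stationary instance $\mu^-$, agent $1$ has click probability $1/2$ and all the others have $1/2-\epsilon$. Pick $j \neq 1$ who is shown at most $2T/n$ times in expectation under $\mu^-$. Let $\mu^+$ be obtained by raising her click probability to $1/2+\epsilon$.

Under $\mu^-$ we have $\E P_j \leq \E N_j \leq R/\epsilon = T/16$. Under $\mu^+$ agent $j$ is shown at least $15T/16$ times in expectation, so $C_j(1) \geq 15T/32$. If she bids $1/2$ instead, then each of her impressions costs at least $1/5$ in regret, so $C_j(1/2) \leq 5R \leq T/32$. By Theorem \ref{th:myerson}, under $\mu^+$,
$$\E P_j = \int_0^1 \big(C_j(1) - C_j(u)\big) \, du \geq \frac{C_j(1) - C_j(1/2)}{2} \geq \frac{7T}{32} ~.$$
So the mean of $P_j$ changes by at least $T/8$ between $\mu^-$ and $\mu^+$. It remains to connect these two instances by short chains.

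First, raise $\mu(j)$ in steps of size at most $1/\sqrt{12T}$. This is a chain of $O(R/\sqrt{T})$ stationary neighbors, and Lemma \ref{lem:twopoint} gives an instance with $\Var(P_j) = \Omega(T^3/R^2)$.

Second, let $\mu^\tau$ agree with $\mu^-$ up to round $\tau$ and with $\mu^+$ afterwards. Let $a = 1/(48\epsilon^2) \geq 2$. Cut $[T]$ greedily into intervals in which $j$ is shown at most $a$ times in expectation under $\mu^-$. Every interval but the last accounts for at least $a/2$ such impressions, so there are at most $1 + 4T/(na) = O(R^2/(nT))$ intervals. If $(\tau,\tau']$ is one of them, then $\mu^{\tau'}$ agrees with $\mu^-$ until its end, and differs from $\mu^\tau$ only inside it, by $2\epsilon$. So $\mu^\tau$ and $\mu^{\tau'}$ are neighbors. This chain leads from $\mu^0 = \mu^+$ to $\mu^T = \mu^-$, and Lemma \ref{lem:twopoint} gives an instance with $\Var(P_j) = \Omega(n^2T^4/R^4)$.

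\end{document}
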